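\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\UU}{\mathbb U}
\newcommand{\EE}{\mathbb E}

\title{Identification Beyond the Nyquist Limit: The Lyapunov Inequality Removes Aliasing for Large Random Ornstein--Uhlenbeck Drifts with Connected Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equally spaced observations of a multivariate Ornstein--Uhlenbeck (OU) process determine its transition matrix, but not which logarithm of that matrix gives the drift. The usual remedies are fast sampling, irregular sampling, or restrictions on the drift. We show that for a broad class of large random systems, the Lyapunov inequality satisfied by every valid model already selects the logarithm. Suppose that the $R\times R$ drift is bounded and has an independent Gaussian component, that its eigenvalues fill a connected planar region without outliers, and that the stationary covariance has bounded condition number. Then, at any fixed sampling interval, the drift is globally identified with probability tending to one as $R\to\infty$, and its recovery is polynomially stable. For independent, identically distributed Gaussian interactions and well-conditioned covariances, we find the sharp exponent: identification holds at intervals below $R^{1/4-\varepsilon}$ and fails above $R^{1/4+\varepsilon}$, whereas the Nyquist limit stays bounded. The proof shows that the smallest norm among all nontrivial spectral projections of a real Gaussian matrix is $R^{1/4+o(1)}$. Under anchor and covariate conditions, it follows that three equally spaced visits identify an ordered-logistic latent OU model with such a drift.
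\end{abstract}
\noindent\textbf{Keywords:} Aliasing; Identifiability; Longitudinal data; Lyapunov inequality; Multivariate Ornstein--Uhlenbeck process; Random matrices.

\section{Introduction}
Continuous-time linear models are used in econometrics, psychology and biomedicine because their drift matrix describes interactions without reference to a measurement schedule. The multivariate Ornstein--Uhlenbeck (OU) process is the basic example. \citet{Tran} combined it with an item response model for ordinal outcomes. The CLOUD framework of \citet{Wu} extends this construction to any latent dimension $R$, using coordinates that enforce the Lyapunov inequality $\Gamma\Omega+\Omega\Gamma^\top\succ0$ between the drift $\Gamma$ and the stationary covariance $\Omega$. Many studies, however, record their data on a regular grid. Observations taken $\Delta$ apart reveal $\Gamma$ only through $e^{-\Gamma\Delta}$, which has infinitely many real logarithms once $\Gamma$ has a nonreal eigenvalue. The competing drifts, called aliases, can disagree even about the signs of the interactions.

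Three remedies are standard. The first assumes the Nyquist condition $\Delta\max|\operatorname{Im}\lambda(\Gamma)|<\pi$ and takes the principal logarithm \citep[see][]{Yue}. The second restricts the drift: \citet{Phillips} used linear restrictions, and \citet{Blevins} gave a rank condition under which $\lfloor R/2\rfloor$ of them suffice. The third samples irregularly \citep{Shapiro}; the identification theorem of \citet{Wu} requires a whole interval of lags. \citet{Hansen} observed that positivity of the diffusion covariance, which is the Lyapunov inequality, typically leaves only finitely many aliases; see also \citet{Kessler}. These results do not say how many remain for a typical system sampled beyond its Nyquist limit.

Two facts in \citet{Wu} suggest an answer. Their Remark~E.1 exhibits aliases that satisfy the Lyapunov inequality. Their Proposition~1 shows that a drift drawn from a centered distribution with independent rows satisfies the inequality with probability at most $2^{-R}$, which they treat as a computational obstacle. If false logarithms behaved like random matrices, the second phenomenon might eliminate the first. But false logarithms are infinite in number and share all their eigenvectors with the truth, so that bound does not apply to them.

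We show that the conclusion is nevertheless correct, and make three contributions. First, for bounded random drifts with a Gaussian component and a filled spectrum, aliasing is governed by the shape of the spectrum. If each spectral component meets the real axis and $\Omega$ is well conditioned, then with probability tending to one there is no alias at any given fixed interval. A well-separated component off the axis does produce aliases. Second, for independent, identically distributed (iid) Gaussian interactions, we locate the threshold interval at $R^{1/4+o(1)}$. Third, we show that identification at a fixed interval is polynomially stable, and that identification carries over to ordinal panels with three equally spaced visits.

The main technical step concerns the spectral projections of random matrices. Projections onto single eigenvalues are known to be large \citep{Chalker,Bourgade,Cipolloni,Wurfel}. This is not enough here, because an alias may move any set of eigenvalues, and large projections can have a small sum: all of them together sum to the identity. The closest result we know for sets of eigenvalues is due to \citet{DK}, who showed that the circular operator, the limit of large Gaussian matrices, has complementary spectral subspaces at angle zero. We prove a finite-dimensional bound that has the sharp exponent and holds for all nontrivial sets at once.

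Section~\ref{sec:methods} gives the model and the main results, Section~\ref{sec:app} treats ordinal panels, and Section~\ref{sec:dis} discusses limitations. All proofs are in the appendices.

\section{Methods}\label{sec:methods}
\subsection{Model specification}
A pair of real $R\times R$ matrices $(\Gamma,\Omega)$ is \emph{admissible} if
\begin{equation}\label{eq:lyap}
\Omega\succ0,\qquad \Sigma:=\Gamma\Omega+\Omega\Gamma^\top\succ0 .
\end{equation}
Equivalently, $\Gamma=(S+A)\Omega^{-1}$ with $S\succ0$ and $A$ skew-symmetric. Such a pair defines the stationary process $d\mathbf r(t)=-\Gamma\mathbf r(t)\,dt+\Sigma^{1/2}d\mathbf W(t)$ with covariance $\Omega$. The law of this process at multiples of $\Delta$ determines, and is determined by, $\Omega$ and $T=e^{-\Gamma\Delta}$.

An \emph{alias at $\Delta$} is a real matrix $\Gamma'\ne\Gamma$ such that $(\Gamma',\Omega)$ is admissible and $e^{-\Gamma'\Delta}=T$. The model is globally identified at $(\Gamma,\Omega)$ exactly when there is no alias. We place no restriction on the size, frequencies or pattern of $\Gamma'$. The existence of an alias is unaffected by a linear change of state coordinates.

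We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\kappa(\Omega)=\|\Omega\|\|\Omega^{-1}\|$. The abbreviation w.h.p.\ means with probability tending to one as $R\to\infty$. The constants $c,C>0$ do not depend on $R$ and may change between occurrences. Throughout, $G$ has iid $\mathcal N(0,1/R)$ entries.

\begin{assumption}[Gaussian component]\label{a1}
$\Gamma=\Gamma_0+\sigma G$, where $\sigma>0$ is fixed, and $\Gamma_0$ is a deterministic or random real matrix, independent of $G$, with $\|\Gamma_0\|\le C$ w.h.p.
\end{assumption}

\begin{assumption}[Filled spectrum]\label{a2}
The empirical eigenvalue distribution of $\Gamma$ converges weakly in probability to a nonrandom measure $\nu$, whose support $\cK$ has finitely many connected components. The largest distance from an eigenvalue to $\cK$ tends to zero in probability. For every $z\in\cK$, $\int|z-w|^{-2}\nu(dw)=\infty$.
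\end{assumption}
The last condition holds if every small disc of radius $r$ centered in $\cK$ has mass at least $cr^2$.

\begin{example}[Gaussian Lyapunov coordinates]\label{ex}
Work in coordinates in which $\Omega=I$. With independent copies $G_1,G_2$ of $G$, let
\[
\Gamma=S+A,\qquad S=aI+\sigma_S(G_1+G_1^\top)/\sqrt2,\qquad A=\sigma_A(G_2-G_2^\top)/\sqrt2,
\]
where $\sigma_S,\sigma_A>0$ and $a>2\sigma_S$. The pair is admissible w.h.p., and Assumption~\ref{a1} holds with $\sigma=\sqrt2\min(\sigma_S,\sigma_A)$. Assumption~\ref{a2} holds with $\nu$ uniform on an ellipse centered at $a$ \citep{Nguyen,ORourke}. The vertical semiaxis is $2\sigma_A^2/(\sigma_S^2+\sigma_A^2)^{1/2}$, so the fastest oscillation can be arbitrarily far beyond the Nyquist limit. When $\sigma_S=\sigma_A$, we obtain the model $\Gamma=aI+\sigma G$ of \citet{May}.
\end{example}

\subsection{Identifiability}
Since $\cK$ is symmetric about the real axis, part (a) of the first theorem applies whenever $\cK$ is connected. In all statements, $\Omega$ may depend on $\Gamma$.

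\begin{theorem}[Aliasing and the shape of the spectrum]\label{t1}
Let Assumptions~\ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(a)] Suppose that every component of $\cK$ meets the real axis. Fix any $\Delta>0$ and $\kappa_0\ge1$. Then w.h.p., no admissible pair $(\Gamma,\Omega)$ with $\kappa(\Omega)\le\kappa_0$ has an alias at $\Delta$.
\item[(b)] Suppose that a contour in the open upper half-plane, disjoint from $\cK$, encloses a component of $\cK$, and that w.h.p.\ $\|(\Gamma-z)^{-1}\|\le C$ on the contour. For each $c>0$ there is a constant $\Delta_0$ such that w.h.p., every admissible pair $(\Gamma,\Omega)$ with $\Sigma\succeq c\|\Omega\|I$ has an alias at every $\Delta\ge\Delta_0$.
\end{enumerate}
\end{theorem}
Part (b) describes the mechanism in the counterexample of \citet{Wu}, whose drift is an isolated damped rotation. Part (a) shows that oscillations embedded in a filled spectrum cannot be aliased. It includes intervals at which the principal logarithm is wrong for almost all eigenvalues.

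For iid interactions, the interval may even grow with the dimension.

\begin{theorem}[Sharp exponent of the sampling threshold]\label{t2}
Let $\Gamma=aI+\sigma G$ with fixed $a,\sigma>0$. Fix $\varepsilon\in(0,1/4)$, and let $\Delta=\Delta_R>0$ be deterministic.
\begin{enumerate}
\item[(a)] If $\Delta\le R^{1/4-\varepsilon}$, then w.h.p.\ no admissible pair $(\Gamma,\Omega)$ with $\kappa(\Omega)\le R^{\varepsilon}$ has an alias at $\Delta$.
\item[(b)] If $\Delta\ge R^{1/4+\varepsilon}$, then w.h.p.\ every admissible pair $(\Gamma,\Omega)$ with $\Sigma\succeq R^{-\varepsilon/2}\|\Omega\|I$ has an alias at $\Delta$.
\end{enumerate}
\end{theorem}
If $a>\sqrt2\sigma$, then $\Omega=I$ meets the conditions of both parts w.h.p. The Nyquist limit of this model converges to the constant $\pi/\sigma$.

Both theorems rest on a reduction from aliases to symmetries. For a matrix $\Gamma$ with simple spectrum $\cE$ and spectral projections $P_\lambda$, and for any $f:\cE\to\mathbb C$, put $f(\Gamma)=\sum_\lambda f(\lambda)P_\lambda$. Let $\UU_q$ denote the $q$th roots of unity. An alias produces a nonconstant $u:\cE\to\UU_q$, with $q$ of order $\Delta$, for which $\|u(\Gamma)\|$ is small (Lemma~\ref{l:sym}). The next result excludes such functions.

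\begin{proposition}[Spectral projections of a Gaussian matrix]\label{p1}
Fix $\varepsilon>0$, and let $\cE$ be the spectrum of $G$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] For all $2\le q\le R$ and all nonconstant $u:\cE\to\UU_q$, we have $\|u(G)\|\ge R^{1/4-\varepsilon}/q$.
\item[(b)] Some nonreal eigenvalue satisfies $\|P_\lambda\|\le R^{1/4+\varepsilon}$.
\end{enumerate}
In particular, taking $q=2$, the minimum of $\|\sum_{\lambda\in\cI}P_\lambda\|$ over all $\emptyset\ne\cI\subsetneq\cE$ is $R^{1/4+o(1)}$ in probability.
\end{proposition}

\subsection{Parameter estimation}
Exact uniqueness would be of little use if a distant drift could match $T$ to exponential accuracy. This does not happen.

\begin{theorem}[Polynomial stability]\label{t3}
Under the conditions of Theorem~\ref{t1}(a), there is a constant $C$ such that w.h.p.\ the following holds. Every admissible pair $(\Gamma',\Omega')$ with $\kappa(\Omega')\le\kappa_0$ and $\|e^{-\Gamma'\Delta}-T\|\le R^{-C}$ satisfies
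\[
\|\Gamma'-\Gamma\|\le R^{C}\,\|e^{-\Gamma'\Delta}-T\| .
\]
\end{theorem}
Suppose, for example, that $\kappa(\Omega)\le\kappa_0$ and that $N\ge CR$ independent pairs $(\mathbf r(0),\mathbf r(\Delta))$ are observed. The least-squares estimator $\widehat T$ then has error $O(\sqrt{R/N})$ w.h.p. Choose an admissible pair, with condition number at most $\kappa_0$, whose transition matrix is this close to $\widehat T$. Once $N$ exceeds a fixed power of $R$, the resulting drift has error at most $R^{C}/\sqrt N$. Polynomially many subjects therefore suffice.

\section{Application to ordinal panels}\label{sec:app}
In the CLOUD model, the response of subject $i$ to item $k$ at time $t_{ij}$ satisfies
\begin{gather*}
\operatorname{logit}\Pr(Y_{ijk}\le m\mid\xi_i,b_i)=\theta_{km}-\Lambda_k^\top\xi_i(t_{ij})-\beta_k^\top x^{(1)}_{ij}-b_{ik},\\
\xi_i(t)=(\alpha+\Phi x_i^{(2)})t+\mathbf r_i(t).
\end{gather*}
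We keep Assumptions E.1--E.3 of \citet{Wu}, which are as follows.
\begin{enumerate}
\item[(i)] The thresholds are finite and strictly ordered, and responses are conditionally independent. The effects $b_{ik}\sim\mathcal N(0,\sigma_{bk}^2)$, with $\sigma_{bk}>0$, and the stationary OU process $\mathbf r_i$ are mutually independent and independent of the design.
\item[(ii)] $\Omega$ has unit diagonal, and $R$ known anchor rows of the loading matrix $\Lambda$ form a positive diagonal matrix $D$.
\item[(iii)] The support of $(x^{(1)}_{ij},t_{ij}x_i^{(2)},t_{ij})$ has full affine span. For each item, it contains a segment along which the mean predictor is not constant.
\end{enumerate}
We replace their requirement of a continuum of lags by a common grid.

\begin{corollary}[Three equally spaced visits]\label{c1}
Under (i)--(iii), suppose that all items are recorded at times $0,\Delta,2\Delta$. The law of the data determines $e^{-\Gamma\Delta}$ and every parameter other than $\Gamma$. Hence, if the latent dynamics satisfy the conditions of Theorem~\ref{t1}(a) or Theorem~\ref{t2}(a) in some coordinates, all parameters are globally identified w.h.p.
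\end{corollary}
For the dynamics of Example~\ref{ex}, this holds at every fixed $\Delta$ and for every latent correlation matrix, because the example specifies the drift in whitened coordinates.

\section{Discussion}\label{sec:dis}
The Lyapunov inequality is usually imposed only to make an OU model well defined. For the large random systems studied here, it also supplies the frequency information that equally spaced data appear to lack. Nearby eigenvalues have strongly nonorthogonal eigenvectors, so changing the branch of the logarithm for some of them and not for others destroys positivity of the diffusion covariance. The change must therefore be uniform over a spectral component, and a component that meets the real axis cannot move.

The results have limits. They are asymptotic in $R$ and give no guarantee for a particular small system. Assumption~\ref{a1} excludes exactly sparse drifts, and it does not cover the LKJ priors used by \citet{Wu}. The exponent $1/4$ is proved only for iid Gaussian interactions. It concerns population identification, since $T$ is extremely small when $\Delta\gg\log R$. Finally, we have not optimized the exponent in Theorem~\ref{t3}, and we do not give an efficient algorithm for finding the admissible logarithm.

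\appendix
\numberwithin{equation}{section}
\section*{Supplementary Material}

\section{Aliases and spectral symmetries}
For deterministic $\Delta$, the discriminant of $e^{-\Gamma\Delta}$ is a nonzero analytic function of $\Gamma$. Under Assumption~\ref{a1}, both $T$ and $\Gamma$ therefore have simple spectrum almost surely. We call a set of eigenvalues \emph{symmetric} if it is closed under conjugation, and a function $u$ symmetric if $u(\bar\lambda)=\overline{u(\lambda)}$. Distinct elements of $\UU_q$ are at least $4/q$ apart.

\begin{lemma}[An alias gives a bounded symmetry]\label{l:sym}
Let $\Gamma$ be real, and let $T=e^{-\Gamma\Delta}$ have simple spectrum. Suppose that $(\Gamma',\Omega')$ is admissible, $\Gamma'\ne\Gamma$, and $e^{-\Gamma'\Delta}=T$. For every integer $q\ge\max(3,\Delta\|\Gamma\|)$, there is a symmetric $u:\cE\to\UU_q$ that takes a nonreal value and satisfies $\|u(\Gamma)\|\le e\,\kappa(\Omega')^{1/2}$.
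\end{lemma}
\begin{proof}
Since $\Gamma'$ commutes with $T$, we have $\Gamma'=\sum_\lambda(\lambda+2\pi ik_\lambda/\Delta)P_\lambda$ for integers $k_\lambda$, not all zero. Since $\Gamma'$ is real, $k_{\bar\lambda}=-k_\lambda$. Let $g$ be the greatest common divisor of the $k_\lambda$, and set $t=\Delta/(qg)$ and $u(\lambda)=e^{-2\pi ik_\lambda/(qg)}$. If all values of $u$ were real, $q$ would divide every $2k_\lambda/g$, and hence would divide $2$.

Now $u(\Gamma)=e^{t\Gamma}e^{-t\Gamma'}$, and $\|e^{t\Gamma}\|\le e$. The Lyapunov inequality gives $e^{-t\Gamma'}\Omega'e^{-t\Gamma'^\top}\preceq\Omega'$, so $\|e^{-t\Gamma'}\|\le\kappa(\Omega')^{1/2}$.
\end{proof}

\begin{lemma}[A bounded projection gives an alias]\label{l:proj}
Let $(\Gamma,\Omega)$ be admissible, and let $P$ be the spectral projection onto a nonempty set of eigenvalues in the open upper half-plane. If $\Sigma\succ8\pi\Delta^{-1}\|P\|\|\Omega\|I$, there is an alias at $\Delta$.
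\end{lemma}
\begin{proof}
The matrix $\Gamma'=\Gamma+2\pi i(P-\bar P)/\Delta$ is real and satisfies $e^{-\Gamma'\Delta}=T$. Replacing $\Gamma$ by $\Gamma'$ changes $\Sigma$ by at most $8\pi\|P\|\|\Omega\|/\Delta$ in norm.
\end{proof}

\section{Identification at a fixed interval}
\subsection{Schur coordinates}
For a symmetric set $\cI\subset\cE$, let $\Gamma_\cI$ be the restriction of $\Gamma$ to the real invariant subspace with spectrum $\cI$, written in an orthonormal basis. The singular values $s_1\ge s_2\ge\cdots$ of $f(\Gamma_\cI)$ do not depend on the basis, and they can only increase when $\cI$ is enlarged.

An ordered partition of $\cE$ into symmetric sets gives a factorization $\Gamma=Q\widetilde\Gamma Q^\top$. Here $Q$ is orthogonal, and $\widetilde\Gamma$ is block upper triangular with diagonal blocks having the given spectra. We choose $Q$ uniformly among the matrices that achieve this. Up to a constant, the Jacobian of this change of variables is
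\begin{equation}\label{eq:jac}
\prod|\lambda-\mu|,\qquad\text{over pairs of eigenvalues in different blocks.}
\end{equation}
This is the calculation of \citet{Edelman}: below the block diagonal, the differential is triangular, with Sylvester operators on its diagonal. The Jacobian does not involve the off-diagonal blocks. Under Assumption~\ref{a1}, we obtain the following.
\begin{enumerate}
\item[(S)] Let the partition be determined by $\cE$. Given $\Gamma_0$, $Q$ and the diagonal blocks, the entries above the diagonal blocks are independent Gaussian variables of variance $\sigma^2/R$. If $\Gamma_0=0$, they are centered, and given $\cE$ each diagonal block is distributed as an iid Gaussian matrix conditioned on its spectrum.
\end{enumerate}
All union bounds below are taken conditionally on $\cE$.

For $x>0$, write $\psi_x(M)=\log\det(I+xMM^*)$. By the Cauchy--Binet formula, $e^{\psi_x(M)}$ is the sum over $j\geq0$ of $x^j$ times the squared moduli of all $j\times j$ minors. Suppose that $M$ is block triangular, with possibly rectangular diagonal blocks $M_l$. Keeping only the minors that use equally many rows and columns from each block gives
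\begin{equation}\label{eq:tri}
\psi_x(M)\ge\sum_l\psi_x(M_l).
\end{equation}
We denote divided differences by $f_\mu(\lambda)=\{f(\lambda)-f(\mu)\}/(\lambda-\mu)$.

\begin{lemma}[Small-ball inequality]\label{l:key}
Let disjoint symmetric sets $\cI,\cJ$ and a function $f:\cI\cup\cJ\to\mathbb C$ be determined by $\cE$. Write
\[
\Gamma_{\cI\cup\cJ}=\begin{pmatrix}H&B\\0&Z\end{pmatrix},\qquad
f(\Gamma_{\cI\cup\cJ})=\begin{pmatrix}f(H)&Y\\0&f(Z)\end{pmatrix},\qquad H=\Gamma_\cI .
\]
Let $L$ be a complex matrix determined by $\cE$ and $H$. Conditionally on $\Gamma_0$, $Q$ and the diagonal blocks,
\begin{equation}\label{eq:laplace}
\EE\exp\Big(-\frac{Rx}{2\sigma^2}\|LY\|_F^2\Big)\le\exp\Big(-\frac12\sum_{\mu\in\cJ}\psi_x\{Lf_\mu(H)\}\Big).
\end{equation}
Hence, except with conditional probability $e^{-y}$,
\begin{equation}\label{eq:key}
\frac{Rx}{\sigma^2}\|LY\|_F^2\ge\sum_{\mu\in\cJ}\psi_x\{Lf_\mu(H)\}-2y .
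\end{equation}
\end{lemma}
\begin{proof}
The two displayed matrices commute, so $HY-YZ=f(H)B-Bf(Z)$. Express the columns of $B$ and $Y$ in a complex Schur basis of $Z$. The column of $Y$ belonging to $\mu$ equals $f_\mu(H)$ times the corresponding column of $B$, plus a linear function of the earlier columns of $B$. Thus the linear map $\mathcal L:B\mapsto LY$ is unitarily equivalent to a block triangular map with diagonal blocks $Lf_\mu(H)$.

By (S), the left side of \eqref{eq:laplace} is at most $\det\{I+x\operatorname{Re}(\mathcal L^*\mathcal L)\}^{-1/2}$, where the real part is taken entrywise; a nonzero mean only decreases this Gaussian integral. The real part is the average of $\mathcal L^*\mathcal L$ and its complex conjugate. By concavity of $\log\det$, the bound is at most $e^{-\psi_x(\mathcal L)/2}$. Now apply \eqref{eq:tri}. Markov's inequality gives \eqref{eq:key}.
\end{proof}

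\subsection{Exclusion of bounded symmetries}
\begin{lemma}\label{l:fixed}
Under the conditions of Theorem~\ref{t1}(a), fix $q\ge3$ and $M_0>0$. Then w.h.p., every symmetric $u:\cE\to\UU_q$ that takes a nonreal value satisfies $\|u(\Gamma)\|>M_0$.
\end{lemma}
\begin{proof}
Let $\cK_1$ be a component of $\cK$. It is symmetric, because it meets the real axis. Let $\cE_1$ consist of the eigenvalues in a small fixed neighborhood of $\cK_1$ that is separated from the other components. A symmetric function that is constant on $\cE_1$ is real there. It therefore suffices to prove the bound for all symmetric $u$ that are nonconstant on $\cE_1$.

Fix a large $M$. As $r\downarrow0$, the integral $\int_{\cK_1}(|z-w|^2+r^2)^{-1}\nu(dw)$ increases to infinity at each $z\in\cK_1$, and hence uniformly by compactness. By Assumption~\ref{a2}, we can fix $r>0$ so that w.h.p.
\begin{equation}\label{eq:pot}
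\frac1R\sum_{\lambda\in\cE_1}\frac1{|\lambda-\mu|^2+r^2}>4M\qquad\text{for all }\mu\in\cE_1 .
\end{equation}
Also, w.h.p., each point of $\cE_1$ lies within $r/4$ of $\cK_1$, and each disc of radius $r/4$ centered in $\cK_1$ contains at least $cR$ points of $\cE_1$.

Call $\mu\in\cE_1$ \emph{frustrated} if the terms of \eqref{eq:pot} with $u(\lambda)\ne u(\mu)$ contribute at least $M$. The frustrated set is symmetric. If $|\mu-\mu'|\le r$, the summands for $\mu$ and $\mu'$ differ by a factor of at most $3$. If in addition $u(\mu)\ne u(\mu')$, every $\lambda$ disagrees with at least one of them, so by \eqref{eq:pot} one of them is frustrated.

Suppose that fewer than $\sqrt R$ eigenvalues are frustrated. Then each of the discs above contains an unfrustrated one. Since $\cK_1$ is connected, any two unfrustrated eigenvalues are joined by a chain of unfrustrated eigenvalues with steps of length at most $r$. So $u$ is constant off the frustrated set. Consequently, for nonconstant $u$, there is always a nonempty symmetric set $\cJ$ of frustrated eigenvalues such that either
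\[
\sqrt R\le|\cJ|\le\sqrt R+2,\qquad\text{or}\qquad |\cJ|<\sqrt R\ \text{ and $u$ is constant on }\cE_1\setminus\cJ .
\]
The number of such pairs $(\cJ,u|_{\cE_1})$ with $|\cJ|=j$ is at most $(2q)^R$ in the first case and $q(qR)^j$ in the second. Both counts are at most $e^{Cj\sqrt R}$. Hence w.h.p., \eqref{eq:key} holds for all these pairs, with $f=u$, $\cI=\cE_1\setminus\cJ$, $L=I$, $x=r^2/4$ and $y=jR^{3/4}$.

Applying \eqref{eq:tri} in a complex Schur basis of $H$, and using $\log(1+t)\ge t/(1+t)$, we obtain for each $\mu\in\cJ$
\[
\psi_x\{u_\mu(H)\}\ge\sum_{\lambda\in\cI}\frac{x|u(\lambda)-u(\mu)|^2}{|\lambda-\mu|^2+r^2}\ge\frac{16Rx}{q^2}\{M-o(1)\}.
\]
The $o(1)$ term accounts for the deletion of $\cJ$. Since $\|Y\|_F^2\le j\|u(\Gamma)\|^2$, inequality \eqref{eq:key} gives $\|u(\Gamma)\|^2\ge16\sigma^2M/q^2-o(1)$. This exceeds $M_0^2$ for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
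For (a), $\|\Gamma\|\le C$ w.h.p., so Lemma~\ref{l:sym} applies with a fixed $q$. Its conclusion contradicts Lemma~\ref{l:fixed} with $M_0=e\sqrt{\kappa_0}$. For (b), the Riesz projection defined by the contour is w.h.p.\ nonzero and bounded by a constant. Apply Lemma~\ref{l:proj}.
\end{proof}

\section{The sharp threshold}
In this appendix $\Gamma=G$. Fix $\delta\in(0,1/100)$, on which constants may depend, and set
\[
\ell=R^{-1/2+\delta},\qquad r_0=R^{-1/2+3\delta},\qquad r_1=R^{-\delta}.
\]
The numbers $r_0(1+\delta)^j\le r_1$, $j\ge0$, are called \emph{grid radii}. Let $D(z,r)$ be the closed disc, and put $\cD_z(r)=D(z,r)\cup D(\bar z,r)$.

\subsection{Preliminary estimates}
We use two known results.
\begin{enumerate}
\item[(F1)] With probability $1-O(R^{-1})$, we have $\cE\subset D(0,1+\ell)$ and, uniformly in $w$,
\[
\#\{\cE\cap D(w,\ell)\}=\frac R\pi\operatorname{area}\{D(w,\ell)\cap D(0,1)\}+o(R\ell^2).
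\]
This follows from Theorems 2.1 and 2.3 of \citet{Alt}, by smoothing the indicator of the disc and taking a net of centers. Averaging over $w$ lets us replace eigenvalue sums by integrals for functions and regions that vary on scales much larger than $\ell$.
\item[(F2)] Under Assumption~\ref{a1}, w.h.p.\ distinct eigenvalues are at least $R^{-C}$ apart and $\max_\lambda\|P_\lambda\|\le R^C$ \citep[Theorems 1.6 and 1.7G]{Banks}.
\end{enumerate}
We also use $\|G\|\le3$ w.h.p.

A $2\times2$ Schur block with eigenvalues $\lambda,\bar\lambda$ is unitarily similar to $\left(\begin{smallmatrix}\lambda&\omega\\0&\bar\lambda\end{smallmatrix}\right)$ with $\omega\ge0$. Given $\cE$, the density of $\omega$ is proportional to $\omega\{\omega^2+4(\operatorname{Im}\lambda)^2\}^{-1/2}e^{-R\omega^2/2}$ \citep{Edelman}. This is a Rayleigh density times a decreasing function, so
\begin{equation}\label{eq:omega}
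\Pr(\omega>\ell\mid\cE)\le e^{-R\ell^2/2}.
\end{equation}

The next lemma uses the near-nilpotence of triangular Gaussian matrices, as in the work of \citet{DH}.

\begin{lemma}[Resolvents of clusters]\label{l:res}
W.h.p., for every $z\in\cE$, every grid radius $r$, and every symmetric $\cI\subset\cE\cap\cD_z(r)$,
\[
\|(G_\cI-\mu)^{-1}\|\le C/r\qquad\text{whenever }\min(|\mu-z|,|\mu-\bar z|)\ge(1+\delta^2)r .
\]
\end{lemma}
\begin{proof}
Restriction to an invariant subspace cannot increase the resolvent norm, so we may take $\cI=\cE\cap\cD_z(r)$. By (F1), $|\cI|\le3Rr^2$. Write the real Schur form of $G_\cI$ as $H_0+X$, where $H_0$ consists of the $1\times1$ and $2\times2$ diagonal blocks. By \eqref{eq:omega}, $H_0$ is within $\ell$ of a normal matrix with spectrum $\cI$.

Divide the blocks into $p$ consecutive groups of dimension at most $|\cI|/p+2$, and let $X_1$ be the part of $X$ within groups. A $d\times d$ matrix with independent centered Gaussian entries of variance at most $1/R$ has norm at most $C(\sqrt{d/R}+\ell)$, except with probability $2e^{-R\ell^2}$. By (S), we thus have $\|X\|\le Cr$ and, for a large constant $p$, $\|X_1\|+\ell\le\delta^2r/2$.

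Hence $M=(H_0+X_1-\mu)^{-1}$ has norm at most $2/(\delta^2r)$. The matrix $M(X-X_1)$ is strictly block triangular with $p$ blocks, so the Neumann series for $(G_\cI-\mu)^{-1}$ has only $p$ terms, each of norm $O(1/r)$. A union bound over $z$ and $r$ completes the proof.
\end{proof}

\subsection{Growth across scales}
For $u:\cE\to\UU_q$, we now call $z\in\cE$ \emph{frustrated} if at least $Rr_0^2/9$ eigenvalues $\lambda\in D(z,r_0)$ have $u(\lambda)\ne u(z)$.

\begin{lemma}[Growth of divided differences]\label{l:grow}
W.h.p., the following holds simultaneously for all $2\le q\le R$, all $u:\cE\to\UU_q$, and all frustrated $z$ with $|z|\le1/2$. Let $\cI\subset\cE\setminus\{z\}$ be any symmetric set that omits at most $R^{1-\delta}r^2$ eigenvalues of $\cD_z(r)$ for each $r\in[r_0,r_1]$. Then there is $m\ge R^{5\delta}$ with
\[
m\,s_m\{u_z(G_\cI)\}^2\ge R^{3/2-8\delta}/q^2 .
\]
\end{lemma}
\begin{proof}
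Put $f=u_z$, $\cD=\cD_z$, and $F(r)=f(G_{\cI\cap\cD(r)})$. By (F2), $\|f(G_\cI)\|\le R^C$. Let $k=\lceil\log^3R\rceil$ and $\gamma=\delta-3\delta^2$.

\emph{Step 1: adding one shell.} Let $r$ and $(1+\delta)r$ be grid radii, let $k<m\le R^{1-2\delta}r^2$, and suppose that $s:=s_m\{F(r)\}\ge R^{-2}$. Consider the shell
\[
\mathcal S=\cD((1+\delta)r)\setminus\cD((1+\delta^2)r).
\]
Call an eigenvalue $\mu\in\mathcal S$ \emph{good} if $\mu\in\cI$ and $|f(\mu)|\le s/\log R$. We claim that w.h.p., simultaneously for all these choices, if all but $Rr^2/\log R$ eigenvalues in $\mathcal S$ are good, then
\begin{equation}\label{eq:step}
s_{m-k}\{F((1+\delta)r)\}^2\ge(1+\gamma)s^2 .
\end{equation}

Apply Lemma~\ref{l:key} with $H=G_{\cI\cap\cD(r)}$ and $\cJ=\cI\cap\mathcal S$. The hypotheses just listed and the resolvent bound of Lemma~\ref{l:res} for $H$ depend only on $\cE$ and $H$, so we may assume them under the conditioning. From the top $m$ left singular vectors of $f(H)$, construct a matrix $L$ with $m$ rows such that $\|L\|=1/s$ and $W=Lf(H)$ has orthonormal rows. Fix a $k\times m$ matrix $V$ with orthonormal rows, and set
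\[
M_\mu=VLf_\mu(H)=\{VW-f(\mu)VL\}(H-\mu)^{-1}.
\]
For good $\mu$, Lemma~\ref{l:res} gives $\|M_\mu\|\le C/r$ and
\[
\|M_\mu\|_F^2\ge\phi(\mu)-\frac{Ck}{r^2\log R},\qquad \phi(\mu):=\|VW(H-\mu)^{-1}\|_F^2 .
\]

For $(1+\delta^2)r\le t\le(1+\delta)r$, the contour $\partial\cD(t)$ encloses the spectrum of $H$ and has length at most $4\pi t$. Cauchy's formula and the Cauchy--Schwarz inequality give
\[
k=\Big\|\frac1{2\pi i}\oint_{\partial\cD(t)}VW(\mu-H)^{-1}d\mu\Big\|_F^2\le\frac t\pi\int_{\partial\cD(t)}\phi(\mu)\,|d\mu| .
\]
Dividing by $t$ and integrating over $t$, we get
\[
\frac1\pi\int_{\mathcal S}\phi\ \ge\ k\log\frac{1+\delta}{1+\delta^2}\ \ge\ k(\delta-\tfrac32\delta^2).
\]
On $\mathcal S$, the function $\phi$ is $O(k/r^2)$ and its gradient is $O(k/r^3)$. Since $\ell=o(r)$, (F1) converts the integral into a sum, and the eigenvalues that are not good contribute $o(k)$. Thus
\[
\frac1R\sum_{\mu\text{ good}}\|M_\mu\|_F^2\ge k\{\delta-\tfrac32\delta^2-o(1)\}.
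\]
Take $x=r^2/\log R$. For good $\mu$ we have $x\|M_\mu\|^2=o(1)$, and so $\psi_x(M_\mu)\ge\{1-o(1)\}x\|M_\mu\|_F^2$. Inequality \eqref{eq:key}, with $y=Rxk\delta^2/4$, now yields
\begin{equation}\label{eq:frame}
\|VLY\|_F^2\ge k(\delta-\tfrac52\delta^2),
\end{equation}
except with probability $\exp(-cRr^2\log^2R)$.

This event depends on $u$ and $\cI$ only through $u(z)$ and their restrictions to $\cD((1+\delta)r)$, which contains $O(Rr^2)$ eigenvalues. Including $z,q,m$, there are $\exp\{O(Rr^2\log R)\}$ choices for each $r$. A net of matrices $V$ with mesh any fixed negative power of $R$ has size $\exp\{O(km\log R)\}=\exp\{o(Rr^2)\}$. Therefore \eqref{eq:frame} holds w.h.p.\ for all choices and all points of the net.

Since $\|LY\|\le R^C$, a sufficiently fine net shows that $\|VLY\|_F^2\ge k\gamma$ for every $V$. Hence $LY(LY)^*$ has fewer than $k$ eigenvalues below $\gamma$. On a subspace of row vectors $\zeta\in\mathbb C^m$ of dimension $m-k$, it follows that
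\[
\|\zeta L\,(f(H),\,Y)\|^2=\|\zeta\|^2+\|\zeta LY\|^2\ge(1+\gamma)\|\zeta\|^2\ge(1+\gamma)s^2\|\zeta L\|^2 .
\]
The minimax principle and monotonicity of singular values prove \eqref{eq:step}.

\emph{Step 2: choosing the starting scale.} Let $m(r)=\lceil Rr^2/\log^2R\rceil$, and let $h(r)$ be the $m(r)$th largest value of $|f|$ on $\cI\cap\cD(r)$. Because $z$ is frustrated and $\cI$ omits few eigenvalues, $h(r_0)\ge4/(qr_0)$. Choose a grid radius $r_*$ that maximizes $h(r)r^\delta$, and write $h_*=h(r_*)$. Then
\begin{equation}\label{eq:hstar}
h_*\ge2R^{-2},\qquad r_*h_*^2\ge r_0h(r_0)^2\ge\frac1{q^2r_0},\qquad h(r)\le R^{-\delta^2}h_*\ \text{ for grid radii }r\ge R^\delta r_* .
\end{equation}
By Weyl's inequality, the product of the $m(r_*)$ largest singular values of $F(r_*)$ is at least $h_*^{m(r_*)}$. Each of them is at most $R^C$. It follows that
\[
s_{m_0}\{F(r_*)\}\ge h_*/2,\qquad m_0=\lceil m(r_*)/\log^2R\rceil .
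\]

\emph{Step 3: iteration.} Start with $m=m_0$, and apply \eqref{eq:step} at successive grid radii from $R^\delta r_*$ up to $r_1$. The relevant singular value remains at least $h_*/2$. By \eqref{eq:hstar} and the condition on $\cI$, at most $m((1+\delta)r)+2R^{1-\delta}r^2\le Rr^2/\log R$ eigenvalues in each shell fail to be good. Also $m_0\le Rr_*^2\le R^{1-2\delta}r^2$. So the hypotheses of Step~1 hold at every step.

There are $O(\log R)$ steps, so the final index satisfies
\[
m\ge m_0/2\ge Rr_*^2/(2\log^4R)\ge R^{5\delta}.
\]
The number of steps, possibly zero, is at least $\log_{1+\delta}(R^{-2\delta}/r_*)-2$. Moreover, $\log(1+\gamma)\ge(1-4\delta)\log(1+\delta)$ and $R^{-2\delta}/r_*\le R^{1/2}$. Therefore
\[
s_m\{f(G_\cI)\}^2\ge ch_*^2(R^{-2\delta}/r_*)^{1-4\delta}\ge ch_*^2R^{-4\delta}/r_* .
\]
Multiplying the last two displays and using \eqref{eq:hstar} gives
\[
m\,s_m^2\ge R^{1-5\delta}r_*h_*^2\ge R^{3/2-8\delta}/q^2 .\qedhere
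\]
\end{proof}

\subsection{Constancy in the interior and at the edge}
The next proof is a Peierls-type argument: each discontinuity of $u$ costs more in probability than it adds to the number of possible functions.

\begin{lemma}[Interior]\label{l:int}
W.h.p., for all $2\le q\le R$, every $u:\cE\to\UU_q$ that is nonconstant on $\cE\cap D(0,1/4)$ satisfies $\|u(G)\|\ge R^{1/4-4\delta}/(3q)$.
\end{lemma}
\begin{proof}
Join two eigenvalues if they are at most $3\ell$ apart. By (F1), the resulting graph on $\cE\cap D(0,\rho)$ is connected for every $\rho\in[1/4,1/2]$. Call an edge \emph{broken} if $u$ differs at its endpoints. Every broken edge that meets $D(0,1/2)$ has a frustrated endpoint. Indeed, the disc of radius $r_0/2$ about one endpoint contains $\{1/4+o(1)\}Rr_0^2$ eigenvalues, and each of them disagrees with at least one endpoint.

Let $b(\rho)$ count the eigenvalues in $D(0,\rho)$ that lie on a broken edge. Then $1\le b(1/4)$ and $b(\rho)\le R$. So for some $\rho=1/4+2lr_1$, with integer $0\le l\le\log_2R$, we have $b(\rho')\le2b(\rho)$, where $\rho'=\rho+2r_1$.

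Let $\cJ_0$ be a maximal $\ell$-separated set of frustrated eigenvalues in $D(0,\rho+3\ell)$, and let $j=|\cJ_0|$. Each eigenvalue counted by $b(\rho)$ is within $4\ell$ of $\cJ_0$. By (F1),
\[
j\ge1,\qquad b(\rho')\le CR^{2\delta}j .
\]
Put $\cJ=\cJ_0\cup\overline{\cJ_0}$ and $\cI=\{\cE\cap D(0,\rho')\}\setminus\cJ$. For $z\in\cJ_0$ and $r\in[r_0,r_1]$, the set $\cD_z(r)$ lies in $D(0,\rho')$ and contains at most $Cr^2/\ell^2=CR^{1-2\delta}r^2$ points of $\cJ$. Thus Lemma~\ref{l:grow} applies. With $x=q^2R^{-3/2+13\delta}$ and the index $m$ given by that lemma,
\begin{equation}\label{eq:psi}
\psi_x\{u_z(G_\cI)\}\ge m\log(1+R^{5\delta}/m)\ge\tfrac12R^{5\delta}\qquad\text{for every }z\in\cJ_0 .
\end{equation}

For each $\rho'$, fix a rooted spanning tree of the graph on $\cI\cup\cJ=\cE\cap D(0,\rho')$. The restriction of $u$ is determined by its value at the root, the broken edges of the tree, and its values at their child endpoints. There are at most $b(\rho')$ such edges. For given $j$, there are therefore $\exp\{O(jR^{2\delta}\log R)\}$ possibilities for $(q,\rho,\cJ_0,u|_{\cI\cup\cJ})$. Hence w.h.p., \eqref{eq:key} holds for all of them, with $f=u$, $L=I$ and $y=jR^{3\delta}$.

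Using \eqref{eq:psi} and $\|Y\|_F^2\le2j\|u(G)\|^2$, we conclude that
\[
2Rx\,\|u(G)\|^2\ge\tfrac12R^{5\delta}-2R^{3\delta},
\]
which gives the claim.
\end{proof}

Constancy now propagates outward, one eigenvalue at a time. The recursion below is a real version of the one used by \citet{Chalker} and \citet{Bourgade}.

\begin{lemma}[Propagation to the edge]\label{l:edge}
W.h.p., for all $2\le q\le R$, every nonconstant $u:\cE\to\UU_q$ that is constant on $\cE\cap D(0,1/4)$ satisfies $\|u(G)\|\ge R^{1/4-2\delta}/q$.
\end{lemma}
\begin{proof}
Fix $\lambda\in\cE$ with $|\lambda|>1/4$, and put $\cI=\{\mu\in\cE:|\mu|<|\lambda|\}\setminus\cD_\lambda(r_0)$. Consider the real Schur form of $G_{\{\lambda,\bar\lambda\}\cup\cI}$ with the block of $\lambda$ first. Denote the later $1\times1$ and $2\times2$ blocks by $Z_1,Z_2,\dots$, and the part of the matrix above $Z_j$ by $B_j$. Let $w=(w_0,w_1,\dots)$ be a left eigenvector for $\lambda$ with $\|w_0\|=1$. Then
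\[
w_j=w_{<j}B_j(\lambda-Z_j)^{-1},\qquad \|w\|^2=\prod_j(1+X_j),\qquad X_j:=\|w_j\|^2/\|w_{<j}\|^2 .
\]
By (S) and \eqref{eq:omega}, except with superpolynomially small probability,
\[
\max_jX_j\le4\log^2R/(Rr_0^2)=o(1).
\]

Apply \eqref{eq:laplace} successively to the blocks $Z_j$, with $f$ the indicator of $\lambda$, $L=(w_0,0)/\|w_{<j}\|$ and $x=\ell^2$. Here $\|LY\|^2=X_j$ and $\|Lf_\mu(H)\|=|\lambda-\mu|^{-1}$. Multiplying the conditional bounds and using Markov's inequality, we find that, except with probability $e^{-R\ell^2/2}$,
\[
\sum_jX_j\ge\frac1{R\ell^2}\sum_{\mu\in\cI}\log\Big(1+\frac{\ell^2}{|\lambda-\mu|^2}\Big)-1=\frac{1-o(1)}R\sum_{\mu\in\cI}\frac1{|\lambda-\mu|^2}-1 .
\]
For $r_0\log R\le t\le1/\log R$, the circle of radius $t$ about $\lambda$ meets $D(0,\min(|\lambda|,1))\setminus\cD_\lambda(r_0)$ in arcs of total angle at least $\pi-o(1)$. By (F1), the right side is thus at least $\{1-o(1)\}\log(1/r_0)$. So w.h.p.\ $\|w\|^2\ge R^{1/2-4\delta}$ for all such $\lambda$.

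Now let $u_0$ be the value of $u$ on $D(0,1/4)$, and let $\lambda$ have minimal modulus subject to $u(\lambda)\ne u_0$. Then $u=u_0$ on $\cI$. If $\lambda$ is nonreal, the right eigenvector for $\bar\lambda$ is supported in the first block and is annihilated by $w_0$. In either case,
\[
(w_0,0)\{u(G_{\{\lambda,\bar\lambda\}\cup\cI})-u_0I\}=\{u(\lambda)-u_0\}w .
\]
It follows that $2\|u(G)\|\ge\|u(G)\|+1\ge4\|w\|/q$.
\end{proof}

\subsection{Completion of the proofs}
\begin{proof}[Proof of Proposition~\ref{p1}]
Part (a) follows from Lemmas~\ref{l:int} and \ref{l:edge}, with $\delta$ small.

For (b), we use the mean overlap, which was computed exactly by \citet{Wurfel}; we derive what is needed. Let $\mathcal W=\cE\cap D(i,\ell)$. By (F1), $\mathcal W$ is nonempty w.h.p., and $\EE|\mathcal W|\le CR\ell^2$. For $\lambda\in\mathcal W$, write $G$ in Schur form as $\left(\begin{smallmatrix}Z&B\\0&H\end{smallmatrix}\right)$, where $Z$ has eigenvalues $\lambda,\bar\lambda$. Let $w_0$ be a unit left eigenvector of $Z$ for $\lambda$, and let $w=(w_0,w_0B(\lambda-H)^{-1})$. When $\|G\|\le3$,
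\[
\|P_\lambda\|=\frac{\|Z-\bar\lambda\|}{|\lambda-\bar\lambda|}\,\|w\|\le5\|w\| .
\]
By \eqref{eq:jac}, summing over $\lambda$ reweights the Gaussian law of $H$ by $|\det(\lambda-H)|^2$. Thus $\EE\sum_{\mathcal W}\|w\|^2=\EE\sum_{\mathcal W}g(\lambda)$, where
\[
g(\lambda)=1+\frac{\EE\|\operatorname{adj}(\sqrt R\lambda-H')\|_F^2}{\EE|\det(\sqrt R\lambda-H')|^2},
\]
and $H'$ is an $n\times n$ matrix of iid standard normal entries, with $n=R-2$.

Distinct minors of $H'$ are orthogonal, and a $j\times j$ minor has second moment $j!$. Put $t=R|\lambda|^2$. Expansion in minors shows that the denominator is $n!\sum_{j\le n}t^j/j!$. In the numerator, the diagonal cofactors contribute $n!\sum_{j<n}t^j/j!$ and the others contribute $n!\sum_{j<n}(n-1-j)t^j/j!$. Hence
\[
g(\lambda)=1+\EE(n-\Xi\mid\Xi\le n),\qquad \Xi\sim\operatorname{Poisson}(t).
\]
This decreases in $t$, and it is $O(R\ell)$ at $t=R(1-\ell)^2$. Therefore $\EE\sum_{\mathcal W}\|w\|^2\le CR^2\ell^3=CR^{1/2+3\delta}$. By Markov's inequality, w.h.p.\ $\|P_\lambda\|\le5R^{1/4+2\delta}$ for all $\lambda\in\mathcal W$.
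\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The matrices $\Gamma$ and $G$ have the same spectral projections. For (a), suppose that there is an alias. Lemma~\ref{l:sym} gives an integer $q\le CR^{1/4-\varepsilon}$ and a nonconstant $u$ with $\|u(\Gamma)\|\le eR^{\varepsilon/2}$. Proposition~\ref{p1}(a), applied with $\varepsilon/4$, gives $\|u(\Gamma)\|\ge cR^{3\varepsilon/4}$, a contradiction. For (b), combine Lemma~\ref{l:proj} with Proposition~\ref{p1}(b), again applied with $\varepsilon/4$.
\end{proof}

\section{Stability and ordinal measurements}
\begin{proof}[Proof of Theorem~\ref{t3}]
We first show that w.h.p.\ the eigenvalues of $T$ are at least $R^{-C}$ apart. In view of (F2) and $\|\Gamma\|\le C$, it suffices to exclude
\begin{equation}\label{eq:res}
|\lambda-\mu-2\pi ik/\Delta|\le R^{-5}\qquad\text{for some }\lambda,\mu\in\cE\text{ and some integer }k\ne0 .
\end{equation}
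Let $s$ be independent of $\Gamma$ and uniform on $[0,R^{-2}]$. Given $s$ and a bounded $\Gamma_0$, the Gaussian laws of $(1+s)\Gamma$ and $\Gamma$ have Kullback--Leibler divergence $O(R^2s^2)=o(1)$. It is therefore enough to exclude \eqref{eq:res} for $(1+s)\Gamma$. Given a bounded $\Gamma$, each of the $O(R^2)$ relevant triples $(\lambda,\mu,k)$ rules out an interval of values of $s$ of length $O(R^{-5})$. Their union has probability $O(1/R)$.

Now put $T'=e^{-\Gamma'\Delta}$ and $\eta=\|T'-T\|$. About each eigenvalue of $T$, draw a circle of radius one third of the minimum gap. By (F2), the resolvent of $T$ is polynomially bounded on these circles. If $\eta$ is below a sufficiently negative power of $R$, the Neumann series shows that each circle encloses exactly one eigenvalue of $T'$. This eigenvalue and its projection $P'_\lambda$ are within $R^{C}\eta$ of those of $T$.

Taking for each eigenvalue the branch of the logarithm nearest to $\lambda$ gives a matrix $\Gamma''$ with
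\[
e^{-\Gamma''\Delta}=T',\qquad\|\Gamma''-\Gamma\|\le R^{C}\eta .
\]
It is real, because the construction respects conjugation.

Suppose that $\Gamma'\ne\Gamma''$. Lemma~\ref{l:sym}, applied to $\Gamma''$ with a fixed $q$, gives a symmetric $u$ that takes a nonreal value and satisfies $\|\sum_\lambda u(\lambda)P'_\lambda\|\le e\sqrt{\kappa_0}$. Then $\|u(\Gamma)\|\le e\sqrt{\kappa_0}+1$, which contradicts Lemma~\ref{l:fixed}. Hence $\Gamma'=\Gamma''$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Under (i) and (iii), Lemma~E.1 of \citet{Wu} shows that the one-item marginals determine the thresholds, the variances $\Lambda_k^\top\Omega\Lambda_k+\sigma_{bk}^2$, and the coefficients $\beta_k$, $\Lambda\Phi$ and $\Lambda\alpha$. That lemma makes no assumption on the lags.

Consider two distinct item--visit pairs. As in their Lemma~E.2, a joint cumulative probability has the form $\EE\{F(a-U)F(b-V)\}$, where $F$ is the logistic distribution function and $(U,V)$ is centered Gaussian. The constants $a,b$ and both variances are now known. The derivative with respect to $\operatorname{Cov}(U,V)$ is $\EE\{F'(a-U)F'(b-V)\}>0$, so this covariance is determined. We therefore know
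\[
K_j=\Lambda T^j\Omega\Lambda^\top+\operatorname{diag}(\sigma_{bk}^2),\qquad j=0,1,2 .
\]
Let $K_j^{\mathcal A}$ be the anchor block, and put $\widetilde T=DTD^{-1}$ and $\widetilde\Omega=D\Omega D$. Then
\[
K_0^{\mathcal A}-K_1^{\mathcal A}=(I-\widetilde T)\widetilde\Omega,\qquad K_1^{\mathcal A}-K_2^{\mathcal A}=\widetilde T(I-\widetilde T)\widetilde\Omega .
\]
The first matrix is invertible, because \eqref{eq:lyap} places the eigenvalues of $T$ inside the unit disc. These equations determine $\widetilde T$ and $\widetilde\Omega$. The unit diagonal of $\Omega$ then determines $D$, $\Omega$ and $T$.

For a non-anchor item $k$, the anchor entries in row $k$ of $K_0$ equal $\Lambda_k^\top\Omega D$, which determines $\Lambda_k$. The variances $\sigma_{bk}^2$ follow from the diagonal of $K_0$. Since $\Lambda$ has full column rank, $\Phi$ and $\alpha$ are determined as well. Any other parameter with the same law thus differs only by an alias, and Theorem~\ref{t1}(a) or Theorem~\ref{t2}(a) excludes this w.h.p.
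\end{proof}

\end{document}
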